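\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\tr}{tr}

\title{The Memory Cost of Second Order Information\\ in Variance Reduced Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced methods can exploit curvature by storing either a full Hessian or a cheap substitute, such as a Barzilai--Borwein scalar, a diagonal or a low-rank matrix. We bound what any such compression can achieve, in every dimension. Suppose that two parties each hold a strongly convex quadratic on $\R^d$ with condition number at most $\kappa$. Once $\kappa$ exceeds a fixed power of $\log d$, halving the optimality gap of the sum takes $\tilde\Theta(d\min\{\sqrt\kappa,d\})$ bits of communication. The lower bound holds for all randomized protocols, with any number of rounds. At $\kappa=d^2$, therefore, nothing is substantially cheaper than sending the whole Hessian. For $n$ components sampled independently of the data, and $\kappa\ge n\operatorname{polylog}d$, we deduce that the optimal product of memory and component accesses is $\tilde\Theta(d\min\{\sqrt{n\kappa},nd\})$, even when each access reveals an exact Hessian.
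\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{eq:problem}
 \min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad
 f_i(w)=\frac12w^\top A_iw-b^\top w,
\end{equation}
where $\kappa^{-1}\Id\preceq A_i\preceq\Id$ and $b$ is a known unit vector. Denote this class by $\cQ(n,d,\kappa)$, and put $\bar A=\frac1n\sum_iA_i$ and $w_*=\bar A^{-1}b$. The goal is to find $\hat w$ with
\begin{equation}\label{eq:goal}
 F(\hat w)-F(w_*)\le\tfrac12\,[F(0)-F(w_*)].
\end{equation}
A lower bound for this task also applies to higher accuracy and to larger classes, such as strongly convex functions with Lipschitz Hessians.

The stochastic variance reduced gradient method (SVRG)~\cite{JZ} and its second-order variants keep a snapshot $\tilde w$, sample an index $i$, and move along
\begin{equation}\label{eq:direction}
 v=\nabla f_i(w)-\nabla f_i(\tilde w)+\nabla F(\tilde w)+(\tilde A-\tilde A_i)(w-\tilde w),
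 \qquad \tilde A=\frac1n\sum_{j=1}^n\tilde A_j .
\end{equation}
SVRG has $\tilde A_i=0$. The method SVRG-2 of Gower, Le Roux and Bach~\cite{GLB} has $\tilde A_i=\nabla^2f_i(\tilde w)$. On~\eqref{eq:problem} it needs only one pass over the data, whatever $\kappa$ is, but it stores $d^2$ numbers. To avoid this cost, Gower et al.\ use diagonal and low-rank matrices. Tankaria and Yamashita~\cite{TY} go further in their method SVRG-2BB, where $\tilde A_i$ is a Barzilai--Borwein scalar~\cite{BB} computed from two snapshots. They prove linear convergence and observe gains on some data sets.

These proposals raise the question of how much of the power of the Hessian survives compression. Gradient lower bounds do not answer it, because the methods may read Hessians. Counting Hessian queries does not answer it either, because $n$ queries determine $F$. We answer it by counting the bits that a method carries from one component to another.

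For $n=2$ this is the quadratic case of the communication problem of Tsitsiklis and Luo~\cite{TL}, whose lower and upper bounds for convex functions are respectively about linear and quadratic in $d$. Table~\ref{tab:bounds} shows the closest results. To our knowledge, no nearly quadratic bound with unrestricted interaction was known for approximately solving a polynomially conditioned system.

\begin{table}[h]
\centering
\caption{Lower bounds for approximate minimization; tildes hide logarithmic factors}
\label{tab:bounds}
\begin{tabular}{|l|l|l|}
\hline
Reference & Restriction on the method & Lower bound\\
\hline\hline
\cite{BHSW} & gradient queries only & $\tilde\Omega(\min\{\sqrt\kappa,d\})$ queries\\
\cite{AS15,DKS} & one round or one pass & $\Omega(d^2)$ bits\\
\cite{TL} & deterministic & $\Omega(d\log(1/\epsilon))$ bits for error $\epsilon$\\
\hline
Theorem~\ref{thm:comm} & none & $\tilde\Omega(d\min\{\sqrt\kappa,d\})$ bits\\
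\hline
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item We determine the two-party communication complexity of~\eqref{eq:goal} up to logarithmic factors. No assumption is made on the form or number of the messages, and $d$ need not be large compared with $\kappa$.
\item We obtain a trade-off between memory and component accesses for finite sums. For data-independent sampling it determines the optimal product of the two. In particular, a method that needs $\tilde O(n)$ accesses regardless of conditioning, as SVRG-2 does, must store $\tilde\Omega(d^2)$ bits.
\item We show that a $p$-pass streaming algorithm for least squares needs $\tilde\Omega(d\min\{\sqrt\kappa,d\}/p)$ bits of memory, even for constant accuracy.
\end{itemize}

Section 2 gives the computational model and reviews earlier lower bounds. Section 3 constructs the hard instances, and Section 4 proves the lower bounds. Section 5 shows that existing methods attain them. Section 6 concludes.

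\section{The existing methods and lower bounds}

The following framework contains the methods above when they are run in finite precision.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Parameters: memory $S$, number of accesses $T$, and a random seed $\omega$.
\begin{enumerate}
\item Initialize a state $\sigma\in\{0,1\}^S$.
\item For $t=1,\dots,T$, choose $i_t$ as a function of $(t,\sigma,b,\omega)$. Then replace $\sigma$ by a function of $(t,\sigma,b,\omega,A_{i_t})$.
\item Output a function $\hat w$ of $(\sigma,b,\omega)$.
\end{enumerate}
\end{minipage}}
\medskip

The functions are arbitrary measurable maps. Computation and workspace within an access are free, and so are $b$ and $\omega$. The algorithm \emph{solves} $\cQ(n,d,\kappa)$ if~\eqref{eq:goal} holds with probability at least $2/3$ on every instance. It is \emph{oblivious} if $i_t$ depends only on $(t,\omega)$. Uniform sampling, reshuffling and full passes are oblivious. SVRG, SVRG-2BB, the diagonal variant of SVRG-2 and Katyusha~\cite{AZ,KHR} store $O(d)$ numbers. A rank-$r$ variant stores $O(rd)$ numbers.

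Woodworth and Srebro~\cite{WS} prove that $n+\sqrt{n\kappa}$ is the right order for gradient and proximal queries in high dimension; see also~\cite{HLOY}. For one quadratic, matrix--vector lower bounds are given in~\cite{BHSW,DEM}. Arjevani and Shamir~\cite{AS17} allow Hessians, but only specified linear-algebraic operations on the last $n/2$ of them. This excludes the matrix $\tilde A$ in~\eqref{eq:direction}. In~\cite{AS15} they prove a quadratic bound for one round of communication and ask for assumption-free bounds for several rounds.

Quadratic bounds with unrestricted interaction are known for exact linear algebra~\cite{SW,VWW}. They do not control the condition number or allow numerical error. Memory lower bounds are also known for nonsmooth functions with a subgradient oracle~\cite{MSSV,MNS}, and for regression from samples that cannot be revisited~\cite{SSV,OAI}. Algorithm 1 can read a whole component as often as it likes, so those results do not apply.

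\section{Quadratic functions with a hidden Gaussian matrix}

This section defines the two-party problem, the hard instances, and the coordinates in which we analyze them. Logarithms are natural. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

\subsection{The two-party problem}

For an instance of $\cQ(2,d,\kappa)$, Alice knows $A_1$, Bob knows $A_2$, and both know $b$. They may use public and private randomness. A \emph{$C$-bit solver} exchanges at most $C$ bits, after which one party outputs $\hat w$. It must satisfy~\eqref{eq:goal} with probability at least $1/2$ on every instance.

The \emph{transcript} $\Pi$ consists of the messages and the public randomness. We use two standard properties. The mutual information between $\Pi$ and the inputs is at most $C$. Also, if Alice's and Bob's inputs are independent, they remain independent given $\Pi$.

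\subsection{The hidden matrix}

Fix a small absolute constant $\alpha>0$, to be chosen in Theorem~\ref{thm:info}. For a large integer $k$, put $m=\lfloor\alpha k/\log^4k\rfloor$. A \emph{frame} is a matrix with orthonormal columns.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Hidden matrix.} Alice has $Y\in\R^{2k\times2k}$ with independent $N(0,1)$ entries. Bob has uniformly random frames $P,Q\in\R^{2k\times m}$. The three matrices are independent, and
\[
 X=\frac{P^\top YQ+Q^\top Y^\top P}{\sqrt2}.
\]
\end{minipage}}
\medskip

Thus $X$ belongs to the $m\times m$ Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-\tr X^2/4)$. Define
\[
 \Theta=\tr(P^\top YQ)=\frac{\tr X}{\sqrt2},\qquad
 N=\#\{\text{positive eigenvalues of }X\}-\frac m2 .
\]
The variable $\Theta$ is centered Gaussian with variance $m$.

To build a quadratic function from $X$, let
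\[
 R=\frac1{\sqrt2}\begin{pmatrix}P\\Q\end{pmatrix},\qquad
 Z=\frac1{4\sqrt k}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},
 \qquad\text{so that}\qquad R^\top ZR=\frac X{\sqrt{32k}} .
\]
The standard Gaussian norm bound gives $\|Z\|\le1$ except with probability $e^{-k/2}$. In the exceptional case Alice uses $0$ in place of $Z$. For $w=(z,y,y')\in\R^m\times\R^{4k}\times\R^{4k}$, define
\begin{equation}\label{eq:block}
\begin{aligned}
 w^\top A_1w&=\tfrac14\|y'-Zy\|^2+k^{-2}\|w\|^2,\\
 w^\top A_2w&=\tfrac14\|y-Rz\|^2+\tfrac14\|R^\top y'\|^2+k^{-2}\|w\|^2 .
\end{aligned}
\end{equation}
Each party can form its own matrix. The dimension is at most $9k$, and $k^{-2}\Id\preceq A_1,A_2\preceq\Id$.

\subsection{Random coordinates}

Let $\Pi$ be a transcript. The following objects are used only in the analysis. Each step uses fresh randomness.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
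\textbf{Random coordinates.}
\begin{enumerate}
\item Independently choose uniformly random $k$-dimensional subspaces $W_1\supset\operatorname{range}P$ and $W_2\supset\operatorname{range}Q$ of $\R^{2k}$. Write $W=(W_1,W_2)$.
\item Draw $(P',Q')$ from the conditional law of $(P,Q)$ given $(\Pi,W)$.
\item Choose $U$ uniformly among the orthogonal matrices whose first $m$ columns are $P'$ and whose first $k$ columns span $W_1$. Choose $V$ likewise from $Q'$ and $W_2$.
\end{enumerate}
With $U_k,V_k$ denoting the first $k$ columns, put
\[
 \cB=(\Pi,U,V),\qquad G=U_k^\top YV_k,\qquad H=U_k^\top PQ^\top V_k .
\]
\end{minipage}}
\medskip

Since $P^\top YQ=P^\top U_kGV_k^\top Q$, the matrix $X$ is determined by $(G,\cB,P,Q)$. We regard $G$ and $H$ as vectors in $\R^{k^2}$. Then
\[
 \Theta=\langle H,G\rangle,\qquad\|H\|^2=m .
\]
Call a position $e=(i,j)$ \emph{free} if $m<i,j\le k$. Write $G_{-e}$ for all entries of $G$ except $G_e$, and define $\xi\in\R^{k^2}$ by
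\[
 \xi_e=\begin{cases}G_e-\E[G_e\mid G_{-e},\cB]&\text{if $e$ is free},\\0&\text{otherwise.}\end{cases}
\]

\begin{remark}\rm
The proof runs as follows. A solver can test whether $X$ is far from singular. When the test accepts, no single free entry affects $N$, so $N$ is nearly uncorrelated with every $\xi_e$ on that event. If the transcript is short, $\Theta$ is nearly a linear combination of the $\xi_e$. Hence $N$ is nearly uncorrelated with $\Theta$. For the GOE, however, their correlation has order $1/\sqrt{\log m}$.
\end{remark}

\begin{remark}\rm
Several ingredients have precedents. A solver is used to detect a small eigenvalue of a random matrix in~\cite{BHSW}. Step 2 is a subspace version of the resampling used to prove the spread lemma~\cite{ALWZ,MNSZ}. Unpredictability of one coordinate from the others is the ``thickness'' of~\cite{RM}. That short transcripts leave an inner product uncertain is the theme of~\cite{CR}.
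\end{remark}

\section{Complexity analysis}

We first bound the information needed to test the hidden matrix, and then return to optimization. Until Theorem~\ref{thm:info}, $k$ is sufficiently large and $\Pi$ is any random variable with the following two properties.

\begin{asm}\label{asm:rect}
Given $\Pi$, the matrix $Y$ is independent of $(P,Q)$. The mutual information $\cI=I(\Pi;Y,P,Q)$ is finite.
\end{asm}

\begin{asm}\label{asm:test}
There is a function $\chi=\chi(\Pi)\in\{0,1\}$ such that, with probability at least $1-k^{-12}$, both of the following hold:
\[
 \|X^{-1}\|_F^2\le k/20000\ \Longrightarrow\ \chi=1,\qquad
 \chi=1\ \Longrightarrow\ \|X^{-1}\|_F^2\le k .
\]
\end{asm}

We need three known facts about the GOE and one concentration inequality.

\begin{lemma}\label{lem:goe}
Let $\rho_m$ be the mean eigenvalue density of $X$, of total mass $m$. For large $m$:
\begin{enumerate}
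\item[(i)] $\rho_m(0)=(1+o(1))\sqrt m/\pi$ \ {\rm\cite{Mehta}};
\item[(ii)] $\E N^2=\operatorname{Var}N\le K\log m$ \ {\rm\cite{OR,DV}};
\item[(iii)] $\Prob(\|X^{-1}\|_F\ge t\sqrt m)\le K/t$ for $t\ge1$ \ {\rm\cite{APSSS}}.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Theorem 5.17]{Meckes}}]\label{lem:conc}
Let $\phi$ be a function of two independent uniform $k\times m$ frames, $m<k$, that is $1$-Lipschitz in each frame for the Frobenius norm. Then $\Prob(\phi\ge\E\phi+t)\le e^{-ckt^2}$ for $t\ge0$.
\end{lemma}

The derivative of $\E N(X+t\Id)$ at $t=0$ is $\rho_m(0)$. Differentiating the Gaussian density shows that it also equals $\frac12\E[N\tr X]$. Therefore
\begin{equation}\label{eq:cov}
 \E[N\Theta]=\sqrt2\,\rho_m(0)\ge c\sqrt m .
\end{equation}

For a symmetric matrix $M$, let $M_+$ denote its positive part.

\begin{lemma}\label{lem:gauss}
Let $\zeta$ be standard Gaussian in $\R^r$, and let $\mathcal Z$ be any random variable. Then
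\[
 \E\|\E[\zeta\mid\mathcal Z]\|^2\le2I(\zeta;\mathcal Z),\qquad
 \E\tr\bigl(\Id-\E[\zeta\zeta^\top\mid\mathcal Z]\bigr)_+\le2\sqrt{r\,I(\zeta;\mathcal Z)} .
\]
\end{lemma}
\begin{proof}
Consider a law with mean $a$ whose second-moment matrix has eigenvalues $s_i$. By the maximum entropy property of Gaussians, its relative entropy from $N(0,\Id)$ is at least $\|a\|^2/2$. It is also at least
\[
 \tfrac12\sum_i(s_i-1-\log s_i)\ge\tfrac14\sum_i(1-s_i)_+^2 .
\]
Apply these bounds to the conditional law of $\zeta$, and use the Cauchy--Schwarz and Jensen inequalities.
\end{proof}

The next lemma records the properties of the random coordinates.

\begin{lemma}\label{lem:coord}
Under Assumption~\ref{asm:rect}, the following hold.
\begin{enumerate}
\item[(a)] Given $\cB$, the matrix $G$ is independent of $(P,Q)$.
\item[(b)] The matrix $\hat Y=U^\top YV$ is standard Gaussian, and $I(\hat Y;\cB)\le\cI$.
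\item[(c)] The law of $(Y,\Pi,U,V)$ is invariant under separate permutations of the last $2k-m$ columns of $U$ and of $V$.
\item[(d)] Let $\pi_W$ be the law of two independent uniform frames in $W_1$ and $W_2$. The expected relative entropy of the law of $(P,Q)$ given $\cB$, with respect to $\pi_W$, is at most $\cI$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction uses only $(\Pi,P,Q)$ and fresh randomness. So, given $\Pi$, the matrix $Y$ is independent of $(P,Q,U,V)$. This gives (a).

Together with Step 2, it also shows that $(Y,\Pi,P',Q',W)$ has the same law as $(Y,\Pi,P,Q,W)$. In particular $Y$ is independent of $(P',Q',W)$, and hence of $(U,V)$. Thus $\hat Y$ is standard Gaussian and independent of $(U,V)$. Moreover
\[
 I(\hat Y;\cB)=I(Y;\Pi\mid U,V)\le I(Y;\Pi,U,V)=I(Y;\Pi)\le\cI,
\]
which gives (b).

By the same equality in law, given $(Y,\Pi,P',Q')$ the subspaces $W_1,W_2$ are independent and uniform among those containing the ranges of $P',Q'$. So $U$ and $V$ are independent uniform completions of $P'$ and $Q'$. This gives (c).

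Finally, $(P,Q)$ has the same law given $\cB$ as given $(\Pi,W)$, and its law given $W$ alone is $\pi_W$. The quantity in (d) is therefore
\[
 I(P,Q;\Pi\mid W)\le I(P,Q,W;\Pi)=I(P,Q;\Pi)\le\cI .\qedhere
\]
\end{proof}

We now show that a free entry can hardly be predicted, even from all the other entries of $G$.

\begin{lemma}\label{lem:thick}
Under Assumption~\ref{asm:rect}, $\E\|G-\xi\|^2\le2\cI+2mk$.
\end{lemma}
\begin{proof}
Order the entries of $\hat Y$ row by row, and let $\hat Y_{<ij}$ be those preceding position $(i,j)$. The entries are independent, so the chain rule gives
\begin{equation}\label{eq:chain}
 \sum_{i,j>k}I(\hat Y_{ij};\cB,\hat Y_{<ij})\le I(\hat Y;\cB)\le\cI .
\end{equation}
Fix a free position $e=(i_0,j_0)$, and let $i,j>k$. Exchange columns $i_0$ and $i$ of $U$, and columns $j_0$ and $j$ of $V$. Then $G_e$ becomes $\hat Y_{ij}$. Every other entry of $G$ becomes an entry of $\hat Y$ in one of the first $k$ rows, or in row $i$ and one of the first $k$ columns. All of these precede $(i,j)$. By Lemma~\ref{lem:coord}(c),
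\[
 I(G_e;\cB,G_{-e})\le I(\hat Y_{ij};\cB,\hat Y_{<ij}) .
\]
The sum in~\eqref{eq:chain} has $k^2$ terms, so the left side is at most $\cI/k^2$. Lemma~\ref{lem:gauss} gives $\E(G_e-\xi_e)^2\le2\cI/k^2$. Each of the at most $2mk$ positions that are not free contributes $\E G_e^2=1$.
\end{proof}

The error $G-\xi$ is small, but it may be aligned with $H$. We correct for this by changing the coefficients.

\begin{lemma}\label{lem:regress}
Suppose that Assumption~\ref{asm:rect} holds and $\cI\le mk$. There is a function $\tilde H\in\R^{k^2}$ of $(\cB,P,Q)$ with $\E\|\tilde H\|^2\le k$ and
\[
 \E\bigl(\Theta-\langle\tilde H,\xi\rangle\bigr)^2\le14m\sqrt{m/k}+\frac{K(\cI+1)}k .
\]
\end{lemma}
\begin{proof}
Put $\lambda=m/k$, and define the following $k^2\times k^2$ matrices, all functions of $\cB$:
\begin{gather*}
 \Sigma=\E[GG^\top\mid\cB],\qquad J=\E[\xi\xi^\top\mid\cB],\qquad D=\E[\xi G^\top\mid\cB],\\
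 \Delta=\E[(G-\xi)(G-\xi)^\top\mid\cB],\qquad\Gamma=D^\top(J+\lambda\Id)^{-1}D\succeq0 .
\end{gather*}
For every fixed $h$,
\begin{equation}\label{eq:ridge}
 \min_x\Bigl\{\E\bigl[(\langle h,G\rangle-\langle x,\xi\rangle)^2\mid\cB\bigr]+\lambda\|x\|^2\Bigr\}=h^\top(\Sigma-\Gamma)h ,
\end{equation}
and the minimizer is $x=(J+\lambda\Id)^{-1}Dh$. Comparing with $x=h$ gives
\begin{equation}\label{eq:order}
 \Sigma-\Gamma\preceq\Delta+\lambda\Id .
\end{equation}

Let $\tilde H=(J+\lambda\Id)^{-1}DH$. By Lemma~\ref{lem:coord}(a), we may substitute $h=H$ in~\eqref{eq:ridge}. For the same reason, $\E[H^\top\Sigma H]=\E\Theta^2=m=\|H\|^2$. With $M=(\Id-\Gamma)_+$, we obtain
\begin{equation}\label{eq:residual}
 \E\bigl(\Theta-\langle\tilde H,\xi\rangle\bigr)^2+\lambda\E\|\tilde H\|^2=\E[H^\top(\Id-\Gamma)H]\le\E[H^\top MH].
\end{equation}
Since $0\preceq M\preceq\Id$, this implies $\E\|\tilde H\|^2\le m/\lambda=k$.

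The map $B\mapsto\tr B_+=\max_{0\preceq E\preceq\Id}\tr(EB)$ is monotone and subadditive. Hence~\eqref{eq:order} and Lemmas~\ref{lem:gauss}--\ref{lem:thick} give
\begin{equation}\label{eq:trace}
\begin{aligned}
 \E\tr M&\le\E\tr(\Id-\Sigma)_++\E\tr\Delta+\lambda k^2\\
 &\le2k\sqrt{\cI}+2\cI+3mk\le7k^2\sqrt{m/k}.
\end{aligned}
\end{equation}

Now fix $\cB$, and let $\phi(P,Q)=\|M^{1/2}H\|$. This function is $1$-Lipschitz in each frame. Under $\pi_W$, the second-moment matrix of $H$ is $(m/k^2)\Id$. So the mean $\bar\phi$ of $\phi$ under $\pi_W$ satisfies $\bar\phi^2\le m\tr M/k^2$. By Lemma~\ref{lem:conc}, $\E_{\pi_W}\exp(ck(\phi-\bar\phi)_+^2)\le2$ for a small $c$.

Apply the entropy inequality $\E_\nu g\le\mathrm{KL}(\nu\|\pi_W)+\log\E_{\pi_W}e^g$ to the law $\nu$ of $(P,Q)$ given $\cB$. Averaging over $\cB$ and using Lemma~\ref{lem:coord}(d), we get $\E(\phi-\bar\phi)_+^2\le K(\cI+1)/k$. Therefore
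\[
 \E[H^\top MH]=\E\phi^2\le\frac{2m}{k^2}\E\tr M+\frac{K(\cI+1)}k .
\]
Combining this with~\eqref{eq:residual} and~\eqref{eq:trace} proves the lemma.
\end{proof}

Next we use the test.

\begin{lemma}\label{lem:local}
Suppose that Assumptions~\ref{asm:rect} and~\ref{asm:test} hold and $\alpha\le10^{-6}$. If $\tilde H$ is a function of $(\cB,P,Q)$ with $\E\|\tilde H\|^2\le k$, then $|\E[\chi N\langle\tilde H,\xi\rangle]|\le1$.
\end{lemma}
\begin{proof}
Fix a free position $e=(i,j)$. Let $X^e$ and $N^e$ be the values of $X$ and $N$ when $G_e$ is replaced by zero. With $u_i,v_j$ denoting columns of $U,V$,
\[
 X-X^e=\frac{G_e}{\sqrt2}(pq^\top+qp^\top),\qquad p=P^\top u_i,\quad q=Q^\top v_j .
\]
We claim that
\begin{equation}\label{eq:flip}
 \Prob(\chi=1,\ N\ne N^e)\le6k^{-12}.
\end{equation}

Let $u$ be uniform on the unit sphere of an $r$-dimensional subspace, and let $a$ be a unit vector. Comparison of even moments with those of a Gaussian gives $\E\exp(r\langle a,u\rangle^2/4)\le\sqrt2$. By convexity, $\E\exp(r\,u^\top Bu/(4\tr B))\le\sqrt2$ for every nonzero $B\succeq0$.

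Given everything generated before Step 3, the vector $u_i$ is of this type, with $r=k-m\ge k/2$. Take $B=P|X|^{-1}P^\top$, where $|X|=(X^2)^{1/2}$. Except with probability $\sqrt2k^{-12}$,
\[
 p^\top|X|^{-1}p\le\frac{96\log k}k\tr|X|^{-1}.
\]
The same holds for $q$. Also $|G_e|\le5\sqrt{\log k}$ except with probability $2k^{-12}$. By Assumption~\ref{asm:test}, except with probability $k^{-12}$, the event $\chi=1$ implies $\tr|X|^{-1}\le\sqrt m\|X^{-1}\|_F\le\sqrt{mk}$. Outside these four events, $\chi=1$ implies
\[
 \bigl\||X|^{-1/2}(X-X^e)|X|^{-1/2}\bigr\|\le480\sqrt2\,(\log k)^{3/2}\sqrt{m/k}<1 .
\]
The eigenvalues of $|X|^{-1/2}X|X|^{-1/2}$ are $\pm1$. Weyl's inequality and Sylvester's law of inertia now give $N=N^e$. This proves~\eqref{eq:flip}.

The product $\chi N^e\tilde H_e$ is a function of $(G_{-e},\cB,P,Q)$. By Lemma~\ref{lem:coord}(a), $\xi_e$ has mean zero given these variables. Thus $\E[\chi N^e\tilde H_e\xi_e]=0$. Since $|N-N^e|\le m$ and $(\E\xi_e^4)^{1/4}\le3$, H\"older's inequality gives
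\[
 |\E[\chi N\tilde H_e\xi_e]|=|\E[\chi(N-N^e)\tilde H_e\xi_e]|\le5mk^{-3}(\E\tilde H_e^2)^{1/2}.
\]
Finally $\sum_e(\E\tilde H_e^2)^{1/2}\le k^{3/2}$, so the sum over $e$ is at most $5mk^{-3/2}\le1$.
\end{proof}

These estimates show that testing the hidden matrix requires nearly quadratic information.

\begin{theorem}\label{thm:info}
There are absolute constants $\alpha,c,k_0>0$ such that, for $k\ge k_0$, Assumptions~\ref{asm:rect} and~\ref{asm:test} imply
\[
 \cI\ge\frac{c\,k^2}{\log^5k}.
\]
\end{theorem}
\begin{proof}
We may suppose that $\cI\le mk$. Take $\tilde H$ from Lemma~\ref{lem:regress}, and write
\[
 \E[N\Theta]=\E[(1-\chi)N\Theta]+\E\bigl[\chi N(\Theta-\langle\tilde H,\xi\rangle)\bigr]+\E[\chi N\langle\tilde H,\xi\rangle].
\]
Assumption~\ref{asm:test} and Lemma~\ref{lem:goe}(iii) give $\Prob(\chi=0)\le K\sqrt{m/k}\le K\sqrt\alpha/\log^2k$. By Lemma~\ref{lem:goe}(ii), the first term is at most
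\[
 (\E N^2)^{1/2}(\E\Theta^4)^{1/4}\,\Prob(\chi=0)^{1/4}\le K\alpha^{1/8}\sqrt m .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:regress}, the second term is at most
\[
 K\alpha^{1/4}\sqrt m+K\sqrt{(\cI+1)\log k/k}.
\]
The third term is at most $1$ by Lemma~\ref{lem:local}. The constants here and in~\eqref{eq:cov} do not depend on $\alpha$. Choose $\alpha$ small and then $k_0$ large. Comparison with~\eqref{eq:cov} gives $\cI+1\ge c\,mk/\log k$, and the theorem follows from the definition of $m$.
\end{proof}

It remains to turn a solver into a test. The first step relates the quadratic~\eqref{eq:block} to $X^{-1}$.

\begin{lemma}\label{lem:schur}
Suppose that $\|Y\|\le4\sqrt k$. For the matrices~\eqref{eq:block}, let $\Lambda$ be the leading $m\times m$ block of $\bar A^{-1}$. Then
\[
 \|X^{-1}\|_F^2\le k/20000\ \Longrightarrow\ \tr\Lambda\le k^2/24,\qquad
 \tr\Lambda\le k^2/6\ \Longrightarrow\ \|X^{-1}\|_F^2\le k .
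\]
\end{lemma}
\begin{proof}
By the Schur complement formula, $z^\top\Lambda^{-1}z=\min_{y,y'}w^\top\bar Aw$. The choice $y=Rz$, $y'=Zy$ bounds this minimum above by $\frac18\|R^\top ZRz\|^2+3k^{-2}\|z\|^2$. The inequality
\[
 \|R^\top ZRz\|\le\|R^\top y'\|+\|y'-Zy\|+\|y-Rz\|
\]
bounds it below by $\frac1{24}\|R^\top ZRz\|^2+k^{-2}\|z\|^2$. With $\nu=768/k$, it follows that
\[
 256k\,(X^2+\nu\Id)^{-1}\preceq\Lambda\preceq768k\,(X^2+\nu\Id)^{-1}.
\]
The upper bound gives the first implication. If $\tr\Lambda\le k^2/6$, then $\tr(X^2+\nu\Id)^{-1}\le1/(2\nu)$. Hence $X^2\succeq\nu\Id$, and so $\tr X^{-2}\le2\tr(X^2+\nu\Id)^{-1}\le1/\nu\le k$.
\end{proof}

The second step is iterative refinement.

\begin{lemma}\label{lem:boost}
Let $d$ be large, $\ell=\log d$ and $\kappa\le d^2$. A $C$-bit solver for $\cQ(2,d,\kappa)$ yields a protocol with $O((C+d\ell)\ell)$ bits whose transcript determines a point within $d^{-10}$ of $w_*$, with probability at least $1-d^{-20}$.
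\end{lemma}
\begin{proof}
Put $\delta=d^{-20}$ and $\varepsilon(w)=\|\bar A^{1/2}(w-w_*)\|$, so that $\varepsilon(w)^2=2(F(w)-F(w_*))$. The parties maintain a common point $w$. Initially $w=0$ and $\varepsilon(w)\le d$.

In one phase they exchange rounded values of $A_1w$ and $A_2w$, and agree on a vector $r$ within $\delta$ of $b-\bar Aw$. They run the solver on $r/\|r\|$ and multiply its output by $\|r\|$ to get $z$; if $r=0$ they take $z=0$. If $\|w+z\|\le d^3$, the party holding $z$ announces a point $w'$ within $\delta$ of $w+z$. Otherwise they set $w'=w$. They then evaluate $F(w)$ and $F(w')$ to within $\delta^2$ and keep the point with the smaller estimate. A phase costs $C+O(d\ell)$ bits.

The new error is at most $\min\{\varepsilon(w),\varepsilon(w')\}+2\delta$. In particular it stays below $2d$ for $O(\ell)$ phases. When the solver succeeds, $\|w+z\|\le d^3$ and
\[
 \varepsilon(w')\le2^{-1/2}\varepsilon(w)+3d\delta .
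\]
Each phase succeeds with conditional probability at least $1/2$. Among $O(\ell)$ phases, at least $40\ell$ succeed with probability at least $1-d^{-20}$. In that case the final point has $\varepsilon(w)\le d^{-12}$, and $\|w-w_*\|\le d\,\varepsilon(w)\le d^{-10}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:comm}
There is an absolute constant $c>0$ such that, for all $d\ge2$ and $\kappa\ge1$, every $C$-bit solver for $\cQ(2,d,\kappa)$ satisfies
\[
 C\ge\frac{c\,d\min\{\sqrt\kappa,d\}}{\log^7d}-d\log d .
\]
\end{theorem}
\begin{proof}
Put $\ell=\log d$ and $k=\lfloor\min\{\sqrt\kappa,d/9\}\rfloor$. If $k$ is bounded by an absolute constant, the right side is negative for small $c$. So assume that $k$ is large.

Let $s=\lfloor d/(9k)\rfloor\ge d/(18k)$, and draw independent copies $(Y_j,P_j,Q_j)$, $j=1,\dots,s$, of the inputs in Section 3.2. The parties place the $s$ blocks~\eqref{eq:block} on the diagonal and pad with an identity block to dimension $d$. The spectra lie in $[k^{-2},1]$, and $k^2\le\min\{\kappa,d^2\}$. Hence Lemma~\ref{lem:boost} applies. Let $\Lambda_j\succeq\Id$ be the matrix of Lemma~\ref{lem:schur} for block $j$.

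Draw a public vector $g\sim N(0,\Id_m)$. Let $b$ equal $(g,0,0)/(\sqrt s\|g\|)$ in every block and zero on the padding. The $z$-part of block $j$ of $w_*$ is $\Lambda_jg/(\sqrt s\|g\|)$. One use of Lemma~\ref{lem:boost} therefore gives all the numbers $g^\top\Lambda_jg$, each with relative error at most $\sqrt s\,d^{-10}$.

Repeat this for $O(\ell)$ independent vectors $g$, and let $\tau_j$ be the average estimate for block $j$. By Bernstein's inequality for weighted sums of squared Gaussians,
\[
 \tfrac12\tr\Lambda_j\le\tau_j\le2\tr\Lambda_j
\]
except with probability $O(\ell d^{-20})$. Set $\chi_j=1$ if $\tau_j\le k^2/12$, and $\chi_j=0$ otherwise.

Let $\Pi$ be the whole transcript. It contains $O((C+d\ell)\ell^2)$ message bits and determines every $\chi_j$. It satisfies Assumption~\ref{asm:rect} for each block. By Lemma~\ref{lem:schur} it also satisfies Assumption~\ref{asm:test} for each block, because $e^{-k/2}+O(\ell d^{-20})\le k^{-12}$. The blocks are independent, so Theorem~\ref{thm:info} gives
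\[
 \frac{c\,sk^2}{\log^5k}\le\sum_{j=1}^sI(\Pi;Y_j,P_j,Q_j)\le I\bigl(\Pi;(Y_j,P_j,Q_j)_{j\le s}\bigr)\le K(C+d\ell)\ell^2 .
\]
Thus $C+d\ell\ge c\,dk/\ell^7$.
\end{proof}

The trade-off for finite sums follows by simulation.

\begin{theorem}\label{thm:memory}
Let $n,d\ge2$, and suppose that Algorithm 1 solves $\cQ(n,d,\kappa)$. Then, for an absolute constant $c>0$,
\[
 ST\ge\frac{c\,d\min\{\sqrt\kappa,d\}}{\log^7d}-d\log d .
\]
If the algorithm is oblivious, then
\[
 ST\ge\frac{c\,d\min\{\sqrt{n\kappa},nd\}}{\log^7d}-nd\log d .
\]
\end{theorem}
\begin{proof}
Take $a=\lfloor n/2\rfloor$ for the first bound and $a=1$ for the second. Put $\kappa'=a\kappa/n$. If $\kappa'<1$, the bound is trivial for small $c$. Otherwise $\kappa\ge2$.

Given an instance $(B_1,B_2,b)$ of $\cQ(2,d,\kappa')$, assign $a$ components to party $j$, each with Hessian
\[
 \kappa^{-1}\Id+\tfrac12(B_j-\Id/\kappa').
\]
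Give all remaining components the Hessian $\kappa^{-1}\Id$. This is an instance of $\cQ(n,d,\kappa)$ with $\bar A=\frac an\cdot\frac{B_1+B_2}2$. If $\hat w$ satisfies~\eqref{eq:goal} for it, then $a\hat w/n$ satisfies~\eqref{eq:goal} for the two-party instance.

The parties simulate Algorithm 1 with a public seed. After an access to an assigned component, its owner sends the new state. Other accesses need no communication. This uses at most $ST$ bits. For $a=\lfloor n/2\rfloor$ we have $\kappa'\ge\kappa/3$, so Theorem~\ref{thm:comm} gives the first bound.

For an oblivious algorithm, assign the two indices with the smallest expected numbers of accesses. These do not depend on the instance, and their expected total is at most $2T/n$. Abort if the total would exceed $24T/n$. By Markov's inequality, the simulation succeeds with probability at least $2/3-1/12>1/2$. It uses at most $24ST/n$ bits. Theorem~\ref{thm:comm} with $\kappa'=\kappa/n$ gives the second bound.
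\end{proof}

\begin{corollary}\label{cor:stream}
Consider $F(w)=\frac12\sum_{i=1}^{2d+1}(a_i^\top w-\beta_i)^2$, where $\kappa^{-1}\Id\preceq\sum_ia_ia_i^\top\preceq\Id$. Suppose that an algorithm makes $p$ passes over the pairs $(a_i,\beta_i)$, stores $S$ bits, and achieves~\eqref{eq:goal} with probability at least $2/3$ on every such input. Then
\[
 2pS\ge\frac{c\,d\min\{\sqrt\kappa,d\}}{\log^7d}-d\log d .
\]
\end{corollary}
\begin{proof}
Let $(B_1,B_2,b)$ be an instance of $\cQ(2,d,\kappa)$. Alice supplies the row $b/\sqrt{2\kappa}$ with label $\sqrt{2\kappa}$, followed by the rows of $(B_1/2-bb^\top/(2\kappa))^{1/2}$ with zero labels. Bob supplies the rows of $(B_2/2)^{1/2}$ with zero labels. The resulting $F$ equals the two-party objective up to an additive constant. Each pass is simulated with two messages of $S$ bits.
\end{proof}

\section{Comparison with the existing methods}

Two existing methods attain the lower bounds. Since memory is measured in bits, we check that they tolerate rounding.

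\begin{theorem}\label{thm:upper}
Put $\ell_1=\log(2nd\kappa)$. There are oblivious algorithms that solve $\cQ(n,d,\kappa)$ with
\begin{enumerate}
\item[(i)] $T=n$ and $S=O(d^2\ell_1)$;
\item[(ii)] $T=O((n+\sqrt{n\kappa})\ell_1)$ and $S=O(d\ell_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), accumulate the Hessians as SVRG-2 does, rounding each entry to a multiple of $1/(100d\kappa)$. The resulting average $A'$ satisfies $0.99\bar A\preceq A'\preceq1.01\bar A$. So $(A')^{-1}b$ satisfies~\eqref{eq:goal}.

For (ii), use loopless Katyusha~\cite{KHR}, started at zero. Its state consists of three vectors $(z,y,\tilde w)$ and the stored gradient $\nabla F(\tilde w)$. An iteration makes $O(1)$ oblivious accesses in expectation. It is proved in~\cite{KHR} that, from any state, an iteration reduces
\[
 \Psi=c_1\|z-w_*\|^2+c_2[F(y)-F(w_*)]+c_3[F(\tilde w)-F(w_*)]
\]
by a factor $1-\theta$ in expectation. Here $\theta\ge c/(n+\sqrt{n\kappa})$, and the positive weights $c_i$ and their inverses are polynomially bounded in $n\kappa$.

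For quadratics, $\sqrt\Psi$ is a norm of the error in the state. Rounding to precision $(2nd\kappa)^{-K}$ therefore gives, by Minkowski's inequality,
\[
 (\E\Psi_{t+1})^{1/2}\le(1-\theta)^{1/2}(\E\Psi_t)^{1/2}+\delta ,
\]
where $\delta$ is any desired inverse power of $2nd\kappa$ when $K$ is large enough. After $O(\ell_1/\theta)$ iterations, $\E[F(y)-F(w_*)]\le1/100$. Since $F(0)-F(w_*)\ge1/2$, condition~\eqref{eq:goal} fails with probability at most $0.04$.

Abort if a stored number exceeds a sufficiently large power of $2nd\kappa$, or if the number of accesses exceeds ten times its mean. By Markov's inequality and a union bound, each event has probability at most $0.1$.
\end{proof}

Taking $n=2$ and sending the state after each access gives a solver with $\tilde O(d\min\{\sqrt\kappa,d\})$ bits. Hence, for large $d$ and up to powers of $\ell_1$:
\begin{itemize}
\item if $\kappa\ge\log^{17}d$, the two-party communication complexity is $d\min\{\sqrt\kappa,d\}$;
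\item if $\kappa\ge n\log^{17}d$, the least value of $ST$ among oblivious algorithms is $d\min\{\sqrt{n\kappa},nd\}$.
\end{itemize}

Consider now an oblivious method that stores $O(rd)$ numbers of polylogarithmic length. In the second range it needs $\tilde\Omega(\min\{\sqrt{n\kappa},nd\}/r)$ accesses. Scalar and diagonal choices of $\tilde A_i$ in~\eqref{eq:direction} have $r=1$. For $\kappa\le nd^2$, they therefore cannot improve on Katyusha by more than logarithmic factors in the worst case, whatever step sizes or momentum are added. This is consistent with gains on particular data, such as those reported in~\cite{TY}.

Finally, take $\kappa=d^2$ and rescale the instances to bounded convex functions on the unit cube. Theorem~\ref{thm:comm} then shows that the quadratic dependence on $d$ in the upper bound of~\cite{TL} is necessary, up to logarithms, at accuracy $d^{-O(1)}$. This holds even for randomized protocols and quadratic functions.

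\section{Conclusion}

For two convex quadratics, the better of accelerated gradient exchange and transmission of a full Hessian is optimal up to logarithmic factors. For ill-conditioned finite sums with oblivious sampling, the corresponding two methods minimize the product of memory and accesses. A compressed Hessian can thus save accesses over Katyusha at most in proportion to its size, up to logarithms, throughout the range $n\log^{17}d\le\kappa\le nd^2$.

We have not optimized the logarithms or determined the dependence on very small target errors. For data-dependent sampling, the bound in Theorem~\ref{thm:memory} does not grow with $n$. We also do not know whether the optimal product can be attained at memory sizes strictly between $d$ and $d^2$.

\end{document}
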